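# Differentially Private Sublinear Approximation with Bounded Adaptivity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a black-box method that makes a sublinear approximation algorithm differentially private while nearly keeping its approximation ratio. Suppose an algorithm approximates a function of sensitivity one and range $[0,F]$ with $q$ queries in a constant number $R$ of adaptive rounds, and each cell of the database has $O(1)$ publicly known owners. We turn it into a pure $\epsilon$-DP algorithm with $\tilde O(q/\epsilon^{R-1})$ queries. It loses a factor $1+\alpha$ in the ratio and an additive $\tilde O(q/\epsilon^{R})$, where $\tilde O$ hides powers of $\log((\log F)/\alpha)$. The method is a privacy amplification theorem for arbitrary adaptive sampling. We also prove that the exponent must grow linearly with $R$. For each fixed odd $R\ge3$ we construct a function and an $R$-round approximation algorithm such that every private algorithm with less than twice its error needs $q\,\epsilon^{-(R-1)/2+o(1)}$ queries as $\epsilon\to0$.

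## 1 INTRODUCTION

A sublinear algorithm sees very little of its input, so privacy ought to be cheap for it. Sivasubramaniam, Li and He [20] confirmed this for Feige's $(2+\alpha)$-approximation of the average degree [10]. They count how often each vertex is sampled and scale the noise accordingly, which works because the sample is fixed before any data is seen. They asked for a general privacy amplification lemma for sampling over complex private entities. A main obstacle is *adaptivity*. When answers steer later queries, an algorithm may reach the same individual on almost every run, and the identity of that individual depends on the private data.

Existing tools do not remove this obstacle. Some treat particular algorithms [5] or particular samplers, such as random walks in bounded-degree graphs [11]. The general transformations of Blocki et al. [6] and Tětek [21] add noise about $1/\epsilon$ times the error of the given algorithm. They preserve accuracy only when that error can be tuned down, which excludes fixed ratios such as Feige's factor 2. Sample-and-aggregate [19] runs the algorithm on only about an $\epsilon$ fraction of the data. Black-box methods that keep most of the data use a number of evaluations exponential in $1/\epsilon$ [7, 16]. Reductions from robustness to privacy [2, 12] read the whole input. For high-dimensional outputs, privacy and sublinear time can be incompatible [4].

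We show that the worst-case query cost of privacy is controlled by the number of adaptive rounds. Our algorithm runs the given algorithm, but before each round it aborts with high probability, deletes every individual requested so far, and starts again. Each individual then has only one small chance of being read. The run that finally completes is an ordinary run on a database from which few individuals have been deleted.

Our lower bound applies to all private algorithms. It uses a tree of locked tables, in which damaging the usual keys of a table produces a new key. This makes a non-private decoder robust to many changes. A private algorithm cannot rely on the usual keys, and to build the new ones it must explore much of the tree.

Several ingredients have precedents. Ignoring frequently queried positions is how Katz and Trevisan [14] make non-adaptive local decoders smooth. Dall'Agnol, Gur and Lachish [8] replace robust adaptive algorithms on $N$ bits by uniform sampling, but need $N^{1-1/O(q^2\log^2q)}$ samples. Geometric stopping is used for private selection in [17], and the passage from a small reading probability to amplification is standard [3, 13]. Our lower bound borrows hidden random subsets from [15, 16] and look-up tables from cheat sheets [1].

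Our results are the following.

- Any $R$-round, $q$-query algorithm can be simulated so that each individual is read with probability at most $\gamma$. The simulation makes $O(q/\gamma^{R-1})$ queries and deletes $O(q/\gamma^R)$ individuals, if cells have $O(1)$ publicly known owners (Theorems 2 and 3). The exponent $R-1$ is optimal (Theorem 6).
- In this model, any approximation of a bounded sensitivity-one function can be made $\epsilon$-DP with nearly the same ratio. For constant $R$ this takes $\tilde O(q/\epsilon^{R-1})$ queries and adds error $\tilde O(q/\epsilon^R)$ (Theorem 4 and Corollary 1).
- For graphs accessed through whole adjacency lists, a variant gives node privacy with no degree promise. Here $2R$ replaces $R$, and the number of deletions scales with the actual maximum degree (Theorem 5).
- For each fixed odd $R\ge3$, there is an artificial function for which privacy multiplies the number of queries by $\epsilon^{-(R-1)/2+o(1)}$, unless the error at least doubles (Theorem 7).

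**Organization.** Section 2 defines the model. Section 3 gives the algorithms with their privacy and accuracy analysis. Section 4 proves the lower bounds, and Section 5 lists limitations and open problems.

## 2 BACKGROUND

**Query Algorithms.** A *database* $x$ assigns a symbol to each of finitely many cells. The alphabet contains a blank symbol $\bot$. The individuals to be protected are called *entities*, and each cell has a publicly known set of at most $k$ entities, its *owners*. Two databases are *neighbors* if they differ only in cells owned by one entity. For a set $S$ of entities, $x\setminus S$ is obtained by blanking every cell that has an owner in $S$.

For a table, each row owns its cells. For an adjacency matrix, $\bot$ means "no edge". Letting each cell be its own entity gives edge privacy, and letting the two endpoints own it gives node privacy with $k=2$.

An *$R$-round algorithm* reads cells in $R$ batches, some possibly empty. Each batch depends on the algorithm's random bits and on earlier answers. Query bounds are worst case. A function $f$ has *sensitivity one* if $|f(x)-f(x')|\le1$ for all neighbors. In that case $|f(x)-f(x\setminus S)|\le|S|$.

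**Differential Privacy.**

DEFINITION 1 (Differential Privacy [9]). *An algorithm $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(x)\in E]\le e^\epsilon\Pr[M(x')\in E]+\delta$ for all neighbors $x,x'$ and all events $E$. It is $\epsilon$-DP if this holds with $\delta=0$.*

Throughout, $0<\epsilon\le1$. For an algorithm whose input is a list, neighbors differ in one entry.

**Theorem 1** (Exponential Mechanism [18]). *Let $\mathcal Y$ be finite, and let $u(\cdot,y)$ have sensitivity one for each $y\in\mathcal Y$. Returning $y$ with probability proportional to $\exp(\epsilon u(x,y)/2)$ is $\epsilon$-DP.*

## 3 PRIVATE APPROXIMATION BY RANDOM RESTARTS

We first treat cells with public owners. We then turn to adjacency lists, where the owners of an answer become known only after it is read.

### 3.1 Databases with Public Owners

---
**Algorithm 1** Restart Sampler

1: **INPUT**: Database $x$, an $R$-round algorithm $A$ with $q$ queries, rate $\gamma\in(0,1]$
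2: $S\leftarrow\emptyset$
3: Start a copy of $A$ with fresh random bits, and set $T\leftarrow\emptyset$
4: **for** $t=1,\ldots,R$ **do**
5:   Get the copy's $t$-th batch and add all owners of its cells to $T$
6:   Toss a coin with heads probability $\gamma$. On tails, set $S\leftarrow S\cup T$ and go to Line 3
7:   Answer the batch from $x\setminus S$, reading only cells with no owner in $S$
8: **end for**
9: **return** the output of the copy

---

We add a *cutoff*. The algorithm halts with a fixed default output as soon as more than $20\gamma^{-R}$ copies have started, or more than $20\gamma^{-(R-1)}$ copies have passed their first coin. An entity is *read* if a cell that it owns is read.

The privacy guarantee assumes nothing about how $A$ samples or what it outputs.

**Theorem 2.** *On every database, Algorithm 1 reads each entity with probability at most $\gamma$. If an $\epsilon_0$-DP algorithm $B$ is applied to the list of outputs of $m$ independent executions, the result is $m\ln(1+\gamma(e^{\epsilon_0}-1))$-DP.*

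*Proof.* Fix an entity $j$, and consider the first time in the whole execution that $j$ enters $T$. It has not been read before this time. The next coin is independent of the past and is tails with probability $1-\gamma$. In that case $j$ enters $S$, stays there, and is never read.

Let $x$ and $x'$ differ only in cells owned by $j$. With the same randomness, the two executions coincide unless the execution on $x$ reads $j$. Their output distributions $\nu$ and $\nu'$ therefore have total variation distance at most $\gamma$.

Now switch the $m$ executions from $x$ to $x'$ one at a time. Fix an event $E$. Let $h(y)$ be the probability that $B$ outputs an element of $E$ when the execution being switched returns $y$, averaged over the other executions. Privacy of $B$ gives $\sup h\le e^{\epsilon_0}\inf h$. Hence

$$\mathbb E_\nu h-\mathbb E_{\nu'}h\le\gamma(\sup h-\inf h)\le\gamma(e^{\epsilon_0}-1)\,\mathbb E_{\nu'}h .$$

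Multiplying the $m$ resulting factors proves the claim. □

The next theorem shows that the deletions do not bias the last copy.

**Theorem 3.** *Algorithm 1 makes at most $20q\gamma^{-(R-1)}$ queries, and $|S|\le20kq\gamma^{-R}$ throughout. The cutoff occurs with probability at most $1/10$. Conditioned on no cutoff and on the final set $S$, the output is distributed exactly as $A(x\setminus S)$.*

*Proof.* Only copies that pass their first coin make queries, and each aborted copy adds at most $kq$ entities to $S$. This gives the two bounds.

Without the cutoff, the number of copies is geometric with mean $\gamma^{-R}$. The number that pass their first coin is geometric with mean $\gamma^{-(R-1)}$. By Markov's inequality, each exceeds 20 times its mean with probability at most $1/20$.

Finally, condition on all coins of Line 6. They determine whether the cutoff occurs and which copy completes. The final $S$ then depends only on $x$ and the random bits of earlier copies. So the bits of the completing copy are independent of $S$, and all its queries are answered from $x\setminus S$. □

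We combine the two theorems with a private median.

**Theorem 4.** *Let $A$ be an $R$-round algorithm with $q$ queries and outputs in a finite ordered set $\mathcal Y$. For $\beta\in(0,1)$ put*

$$m=\lceil200\ln(2|\mathcal Y|/\beta)\rceil,\qquad r=20kq\,(2m/\epsilon)^R .$$

*There is an $\epsilon$-DP algorithm $M$ with at most $20qm(2m/\epsilon)^{R-1}$ queries that has the following property for every database $x$ and interval $I\subseteq\mathcal Y$. If $\Pr[A(x\setminus S)\in I]\ge2/3$ for every $S$ with $|S|\le r$, then $\Pr[M(x)\in I]\ge1-\beta$.*

*Proof.* Run Algorithm 1 independently $m$ times with $\gamma=\epsilon/(2m)$, obtaining $y_1,\ldots,y_m$. Apply Theorem 1 to this list, with privacy parameter 1 and score

$$u(y)=-\max\bigl(|\{i:y_i<y\}|,\ |\{i:y_i>y\}|\bigr).$$

By Theorem 2, the privacy loss is at most $m\gamma(e-1)\le\epsilon$. The query bound follows from Theorem 3.

By Theorem 3, each $y_i$ lies in $I$ with probability at least $0.9\cdot2/3=0.6$. By Hoeffding's inequality, at least $0.55m$ of them do, except with probability $e^{-m/200}\le\beta/2$. Every $y\notin I$ then has score at most $-0.55m$, while a median has score at least $-0.5m$. So the mechanism leaves $I$ with probability at most $|\mathcal Y|e^{-m/40}\le\beta/2$. □

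The algorithm $M$ uses $A$ as a black box and starts at most $m\lceil20(2m/\epsilon)^R+1\rceil$ copies of it, so it is also time-efficient for constant $R$.

**Corollary 1.** *Let $f$ have sensitivity one and range $[0,F]$, where $F\ge2$, and let $\lambda\ge1$ and $\tau\ge0$. Suppose an $R$-round algorithm with $q$ queries returns a value in $[f(x)/\lambda-\tau,\ f(x)+\tau]$ with probability at least $2/3$ on every $x$. For $\alpha\in(0,1]$, there is an $\epsilon$-DP algorithm that, with probability at least $1-\beta$, returns a value in*

$$\left[\frac{f(x)}{(1+\alpha)\lambda}-\tau-r-1,\ \ f(x)+\tau+r\right].$$

*Its query bound and $r$ are those of Theorem 4 with $|\mathcal Y|=O((\log F)/\alpha)$.*

*Proof.* Clip the output of the given algorithm to $[0,F]$ and round it down to $\mathcal Y=\{0\}\cup\{(1+\alpha)^i\le F:i\ge0\}$. For $|S|\le r$ we have $|f(x\setminus S)-f(x)|\le r$. So on $x\setminus S$ the rounded output lies in the displayed interval with probability at least $2/3$, and Theorem 4 applies. □

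For constant $R$, $k$, $\epsilon$ and $\beta$, Theorem 4 also makes any $R$-round tolerant tester private with $O(q)$ queries. Its two distance thresholds move by $O(q)$ entities.

### 3.2 Node Privacy for Graphs of Any Degree

In the access model described in [20], a query to a vertex reveals its set of neighbors. We call this a *neighborhood query*. It subsumes degree queries. Two graphs on the same vertex set are node neighbors if they differ only in the edges at one vertex, and $G\setminus S$ is $G$ with all edges at $S$ removed. A single vertex can now affect every answer, even if it is never queried. A second coin in each round deals with this.

**Theorem 5.** *Let $A$ make $q$ neighborhood queries in $R$ rounds, with outputs in $\mathcal Y$, and let $m$ be as in Theorem 4. There is an algorithm that is $\epsilon$-node-DP on all graphs and makes at most $20qm(4m/\epsilon)^{2R-1}$ neighborhood queries. On a graph of maximum degree $\Delta$, it has the accuracy guarantee of Theorem 4 with $r=20q(\Delta+1)(4m/\epsilon)^{2R}$. It does not need to know $\Delta$.*

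*Proof.* Replace Lines 5–7 by three steps.

1. Add the queried vertices to $T$, and execute Line 6.
2. Compute the answers in $G\setminus S$, by reading the lists of the queried vertices outside $S$ and discarding members of $S$. Add all vertices in these answers to $T$, and execute Line 6 again.
3. Give the answers to the copy.

Use the cutoff with $2R$ in place of $R$. The proof of Theorem 3 applies, with at most $q(\Delta+1)$ deletions per copy.

Fix a vertex $w$, and run the algorithm on $G$ and on $G\setminus\{w\}$ with the same randomness. The executions agree until $w$ first enters $T$ in the execution on $G$. At that moment the two sets $T$ differ at most in $w$. This is clear in step 1. If the moment is in step 2, then $w$ was not queried, so the answers differ only by the presence of $w$.

With probability $1-\gamma$ the next coin is tails. Both executions then restart, with deleted sets $S$ and $S'$ such that $S=S'\cup\{w\}$. From then on $G\setminus S=(G\setminus\{w\})\setminus S'$, so they give the same answers, preserve this relation, and return the same output.

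Thus the outputs on $G$ and $G\setminus\{w\}$ are within total variation distance $\gamma$, and the outputs on node neighbors are within $2\gamma$. The proofs of Theorems 2 and 4 now apply with $\gamma=\epsilon/(4m)$. □

Maximum matching size and minimum vertex cover size have node sensitivity one. So Corollary 1 extends, with these bounds, to any approximation algorithm for them that uses neighborhood queries.

## 4 LOWER BOUNDS

In this section every cell is its own entity.

### 4.1 Algorithms That Rarely Read Each Entity

We first show that Algorithm 1 has the best possible exponent for its guarantee.

**Theorem 6.** *Fix $R\ge2$. For every positive integer $r$ and every $\gamma$, there is a family of databases with labels in $\{0,1\}$ that has two properties. An algorithm with $R$ queries returns the label with probability at least $2/3$, even after any $r$ cells are changed. Any algorithm $M$ that returns the label with probability at least $2/3$ on the family, and reads each cell with probability at most $\gamma$ on every database, makes $\Omega(\gamma^{-(R-1)})$ queries.*

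*Proof.* There are $R$ layers. The first has $3r$ cells and the others have $U$ cells each. A database in the family contains $3r$ disjoint paths, each with one cell per layer. Each cell of a path stores the address of the next, and the last stores the label. All other cells are blank. Following a random path gives the first property.

Choose the paths and the label uniformly. We may assume that $\gamma$ is small and that $M$ makes at most $\gamma^{-R}$ queries. As $U\to\infty$, the probability is $o(1)$ that $M$ reads a nonblank cell outside the first layer without having seen its address. Let $n_t$ be the number of nonblank cells that $M$ reads in layer $t$. Correctness forces $\Pr[n_R\ge1]\ge1/3$. We claim that for $t\ge2$ and integers $h,h'\ge1$,

$$\Pr[n_t\ge h\text{ and }n_{t-1}<h']\le e\gamma h'/h+o(1).\tag{1}$$

To prove this, add one more random path from layer $t$ to layer $R$, with the same label, starting at a cell $j$. Redirect each pointer in layer $t-1$ to $j$, independently with probability $1/h'$. While $M$ has seen at most one redirected pointer, its view is distributed as before, up to $o(1)$, whichever pointers were redirected. Take a view in the event of (1). The probability that exactly one pointer seen in layer $t-1$ is redirected, and that $M$ follows it, is at least $(h/h')(1-1/h')^{h'-1}\ge h/(eh')$. In that case $M$ reads $j$, which has probability at most $\gamma$. This proves (1).

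Set $h_R=1$ and $h_{t-1}=\lfloor h_t/(4eR\gamma)\rfloor$. Summing (1) over $t$ gives $\Pr[n_1\ge h_1]\ge1/3-1/4-o(1)>0$, and $h_1=\Omega(\gamma^{-(R-1)})$. □

### 4.2 General Private Algorithms

A private algorithm may read a cell and then hide it with noise, so Theorem 6 does not apply to it. The next theorem covers all private algorithms, with unlimited computation and full knowledge of $f$.

**Theorem 7.** *Fix integers $d,C\ge1$ and a real $a>0$. For all sufficiently small $\epsilon$, there are a function $f$ of sensitivity one and numbers $q=\Theta(\epsilon^{-a})$ and $r=\Theta(q^{C+1})$ such that:*

*(a) A $(2d+1)$-round algorithm with $q$ queries estimates $f$ within $r/2$, with probability at least $2/3$ on every database.*

*(b) Suppose $M$ is $(\epsilon,\delta)$-DP with $\delta\le\epsilon$, and has error less than $r$ with probability at least $2/3$ on every database. Then $M$ makes at least $q\,\epsilon^{-d/C}/\log^{O(1)}(1/\epsilon)$ queries.*

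Take $C=1$, $R=2d+1$ and $a>R$. The algorithm in (a) has only two possible outputs, so Theorem 4 gives error $(1/2+o(1))r$ with $O(q/\epsilon^{R-1})$ queries. Part (b) shows that $q\,\epsilon^{-(R-1)/2+o(1)}$ are needed. Taking instead $a=1$ and $d=C^2$ with $C$ large rules out any transformation whose queries and additive loss are bounded by one polynomial in $q/\epsilon$ for all $R$.

**Parameters.** Define the constants

$$c=\tfrac13(6C)^{-d},\qquad\rho=\frac c{22},\qquad\zeta=\frac{c^2\rho}2,\qquad\mu_t=\tfrac12\zeta^{C-t},\qquad s_t=\left\lceil\frac1{c\mu_t}\right\rceil\quad(0\le t\le C).$$

For a sufficiently large constant $b$, put

$$n=\lceil\epsilon^{-a}\rceil,\qquad L=\lceil b\ln(1/\epsilon)\rceil,\qquad P=\lceil\epsilon^{-b}\rceil,\qquad g=\lfloor(100d\epsilon L^d)^{-1/C}\rfloor .$$

Finally, let $r=\lceil\mu_0n^{C+1}\rceil-1$ and $J=\lceil r/c\rceil$.

**The Database.** Take a complete $g$-ary tree of depth $d$. Each node has a *secret*, consisting of a *name* in $[n]$ and a *tag* in $[P]$. We define a random database $X$. All its random choices, including the secrets, are uniform and independent.

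A leaf has $J$ blocks of $n$ cells. In each block, one random cell holds the leaf's secret and the others are blank.

An internal node has a *grid* and a *table*. The grid has cells indexed by $[n]^{C+1}$, each holding a random *password* in $[P]$. The *line* of $(a_1,\ldots,a_C)$ consists of the $n$ cells with that prefix. The table has $J$ cells for each possible *key*. They hold the node's secret if the key is valid, and are blank otherwise. There are two kinds of key.

- A *line key* lists $C$ children, a claimed secret for each, and a string of $n$ symbols. It is valid if the claimed secrets are correct and the string agrees with the line of the children's names in at least $n/2$ positions.
- A *damage key* gives, for each $v\in[n]$, a list of at most $s_1$ claims of the form "this grid cell holds this symbol". Its *damage set* $D\subseteq[n]$ consists of those $v$ whose list contains a false claim. The key is valid if $|D|\le\rho n$ and at least $cg$ children have their names in $D$.

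Validity and damage sets always refer to the original secrets and passwords of $X$.

**The Decoder.** At a leaf, Decode reads a random block. At an internal node it takes three steps.

1. Choose $C$ children independently and uniformly, and call Decode on them in parallel. Let $a_1,\ldots,a_C$ be the names returned. If some result does not have the form of a secret, return $\bot$.
2. In one round, read the line of $(a_1,\ldots,a_C)$, which gives a line key. In the same round, for each $t\in[C]$ and $v\in[n]$, read $s_t$ independent uniform grid cells with prefix $(a_1,\ldots,a_{t-1},v)$. For each $t$, the symbols read form a damage key, with damage set $D_t$.
3. In one more round, read a random table cell for each of these $C+1$ keys.

Decode returns the first nonblank symbol among the block or table cells that it read, and $\bot$ if there is none. At the root it uses $2d+1$ rounds and $q=\Theta(n)$ queries.

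**Lemma 1.** *For every outcome of $X$ and every database that differs from it in at most $r$ cells, Decode returns the root's secret with probability at least $2/3$.*

*Proof.* Let $\phi_h$ be the largest failure probability at a node of height $h$. At a leaf, at most $r$ of the $J$ blocks are changed, so $\phi_0\le c$.

At an internal node, the recursive calls all succeed except with probability $C\phi_{h-1}$. So consider the ideal run in which they return the true secrets. Let $\theta_t$ be the fraction of changed cells among the grid cells with prefix $(a_1,\ldots,a_t)$. By the choice of $r$, we have $\theta_0<\mu_0$.

If $\theta_C<\mu_C=1/2$, the line key is valid. Otherwise some $t$ has $\theta_{t-1}<\mu_{t-1}$ and $\theta_t\ge\mu_t$. The $t$-th damage key is then valid unless one of the following events occurs. For each fixed $t$, each of them has probability at most $c$.

1. *$\theta_{t-1}<\mu_{t-1}$ and $|D_t|>\rho n$.* Given the chosen children, $\mathbb E|D_t|\le ns_t\theta_{t-1}\le2\zeta n/c=c\rho n$, and Markov's inequality applies.
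2. *$\theta_t\ge\mu_t$ and $a_t\notin D_t$.* This has probability at most $(1-\mu_t)^{s_t}\le e^{-1/c}\le c$.
3. *$a_t\in D_t$, but fewer than $cg$ children have names in $D_t$.* The set $D_t$ depends only on the first $t-1$ chosen children and on the sampled cells. The $t$-th child is uniform and independent of it.

Each table cell read in step 3 is a changed cell with probability at most $r/J\le c$. Therefore $\phi_h\le C\phi_{h-1}+(4C+1)c$. By induction $\phi_h\le(6C)^hc$, and so $\phi_d\le1/3$. □

The next lemma shows that a private algorithm with few queries cannot tell $X$ from a database whose root table is empty.

**Lemma 2.** *There is a random database $X_3$, whose root table is always blank, with the following property. If $M$ is $(\epsilon,\delta)$-DP with $\delta\le\epsilon$ and makes $Q\le n(g/L)^d/200$ queries, then $M(X)$ and $M(X_3)$ have total variation distance at most $0.04+o(1)$ as $\epsilon\to0$.*

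*Proof.* Independently of $X$, *mark* each non-root node independently with probability $L/g$, and *select* $L$ independent uniform positions in $[n]$. The root is *special*, and so is every marked child of a special node. A valid line key is *dependent* if its string agrees with the line at some selected position. A valid damage key is *dependent* if at least $cL/2$ marked children have names in its damage set.

We modify $X$ in three stages.

- To get $X_1$, blank all special leaves. In the table of each special internal node, blank the cells of all keys that are not dependent.
- To get $X_2$, take each special internal node and each $C$-tuple of its *unmarked* children. Blank the selected positions in the line of their names.
- To get $X_3$, blank the tables of all special nodes.

In the first and third stages we use the following fact. With its random bits fixed, $M$ behaves identically on two databases unless its run on one of them reads a cell where they differ. Note also that $Q\le2\epsilon^{-a-d}$, whatever the value of $b$.

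*From $X$ to $X_1$.* Run $M$ on $X$. Its queries are independent of the marks and the selected positions.

In expectation, $M$ finds at most $2Q/n$ nonblank leaf cells. To see this, fix all randomness except the position of the secret in one block. Suppose $M$ would read $\ell$ distinct cells of that block if all were blank. It finds the secret with probability $\ell/n$, and in expectation it reads at least $\sum_{i=1}^\ell(1-(i-1)/n)\ge\ell/2$ cells of the block. Summing over the blocks gives the bound. A given leaf is special with probability $(L/g)^d$. So $M$ reads a nonblank cell of a special leaf with probability at most $(2Q/n)(L/g)^d\le0.01$.

A fixed valid line key fails to be dependent with probability at most $2^{-L}$. For a fixed valid damage key, the number of marked children with names in its damage set is binomial with mean at least $cL$. By the Chernoff bound, it fails to be dependent with probability at most $e^{-cL/8}$. The distance between $M(X)$ and $M(X_1)$ is therefore at most

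$$0.01+Q\bigl(2^{-L}+e^{-cL/8}\bigr)=0.01+o(1).$$

*From $X_1$ to $X_2$.* This is the only stage that uses privacy. The expected number of special internal nodes is $\sum_{h<d}L^h\le dL^{d-1}$, and at most $g^CL$ cells change at each of them. So the expected number of changed cells is at most $dg^CL^d\le1/(100\epsilon)$. Changing one cell moves the output distribution of $M$ by at most $e^\epsilon-1+\delta\le3\epsilon$. The distance is at most $0.03$.

*From $X_2$ to $X_3$.* Run $M$ on $X_3$. Except with probability $dg^de^{-L/3}=o(1)$, every node has at most $2L$ marked children. Condition on such marks. Condition also on the selected positions, the secrets of non-special nodes, the positions in the leaf blocks, the passwords that were not blanked, and the bits of $M$.

These data determine $X_3$. Indeed, the secret of a special node influences only its own table or leaf blocks and its parent's table, and all of these are now blank. The blanked grid positions depend only on non-special names. The blanked passwords influence only special tables. Hence the queries of $M$ are fixed, while the special secrets and the blanked passwords remain independent and uniform.

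A query sees a difference from $X_2$ only if it addresses a dependent key of a special node. There are three cases.

1. A line key that lists a marked child must contain that child's tag. This has probability at most $1/P$.
2. A line key that lists only unmarked children must match one of at most $L$ blanked passwords. This has probability at most $L/P$.
3. For a damage key, condition further on the blanked passwords. This fixes its damage set $D$, and we may assume $|D|\le\rho n$. The names of the marked children are still independent and uniform. At least $cL/2$ of these at most $2L$ names lie in $D$ with probability at most $(4e\rho/c)^{cL/2}\le2^{-cL/2}$.

A union bound over the $Q$ queries shows that this stage contributes $o(1)$ when $b$ is large. Adding the three stages proves the lemma. □

*Proof of Theorem 7.* Let $A$ output 1 if Decode returns a nonblank symbol at the root, and 0 otherwise. For $i\in\{0,1\}$, let $\mathcal X_i$ be the set of databases $x$ such that $A$ outputs $i$ with probability at least $2/3$ on every database within Hamming distance $r$ of $x$. By Lemma 1, $X\in\mathcal X_1$. Also $X_3\in\mathcal X_0$, because within distance $r$ of $X_3$ the decoder reads a nonblank root table cell with probability at most $(C+1)c\le1/3$. Define

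$$f(x)=\max\{0,\,r-\operatorname{dist}(x,\mathcal X_1)\}-\max\{0,\,r-\operatorname{dist}(x,\mathcal X_0)\}.$$

No database is within distance $r$ of both sets. So if one term is nonzero at $x$, the other vanishes at $x$ and at all its neighbors. Thus $f$ has sensitivity one.

Return $r/2$ when $A$ outputs 1, and $-r/2$ otherwise. If $f(x)\ne0$, this has the sign of $f(x)$ with probability at least $2/3$. Since $|f|\le r$, part (a) follows.

We have $f(X)=r$ and $f(X_3)=-r$. An algorithm as in (b) therefore returns a positive value with probability at least $2/3$ on $X$, and with probability at most $1/3$ on $X_3$. By Lemma 2 it makes more than $n(g/L)^d/200=q\,\epsilon^{-d/C}/\log^{O(1)}(1/\epsilon)$ queries. □

## 5 DISCUSSION

For fixed odd $R\ge3$, the worst-case overhead of making an $R$-round approximation private, at nearly the same error, has exponent between $(R-1)/2$ and $R-1$ in $1/\epsilon$. We did not close this gap. By Theorem 6, improving the upper bound requires reading some cells often and hiding them by other means.

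The hard function in Theorem 7 is artificial, and its database has size exponential in $q$. It is open whether a natural graph parameter behaves in the same way.

Our transformation is useful only when the deletions have little effect on the answer, and it becomes costly for algorithms with many rounds. Theorem 5 also reads whole adjacency lists. A version that uses only individual degree and neighbor queries would be valuable for graphs with very large degrees.
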